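# Sparse Precision Matrix Estimation with Hubs and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spectral norm estimation of a $d\times d$ precision matrix whose eigenvalues are bounded away from zero and infinity and whose graph has bounded arboricity. The maximum degree $s$ may be large, as in planar and preferential attachment graphs. From any covariance estimate with entrywise error at most $\lambda$, we use polynomially many convex programs to compute an estimate with spectral error $\lambda\sqrt s\,e^{O(\sqrt{\log d})}$. When the coordinates have bounded fourth moments, $s\,d^{o(1)}$ observations therefore suffice for consistency. The usual degree-based bounds require at least $s^2\log d$.

The factor $e^{\sqrt{\log d}}$ cannot be removed. Fix any finite number $p\ge4$ of coordinatewise moments, any $\gamma\in(0,1)$, and sufficiently large eigenvalue and arboricity bounds. For $e^{\sqrt{\log d}}\le s\le d^{1-\gamma}$ and $n\ge s\,e^{\sqrt{\log d}}\log d$, the minimax rate is $\sqrt{s/n}\,e^{\Theta(\sqrt{\log d})}$ as $d\to\infty$.

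## 1 Introduction

Let $x_1,\dots,x_n$ be independent copies of a random vector $X\in\mathbb R^d$ with covariance matrix $\Sigma$. Our goal is to estimate $\Omega=\Sigma^{-1}$ in the spectral norm when $n\ll d$. The graph of $\Omega$ joins $i\ne j$ when $\Omega_{ij}\neq0$, and $s$ denotes a bound on its maximum degree.

For heavy-tailed data, the standard approach starts from a robust pilot estimator $\widehat S$ satisfying

$$\|\widehat S-\Sigma\|_{\max}\le\lambda,\qquad \lambda\asymp\sqrt{\log d/n}. \tag{1.1}$$

The pilot is then inverted one column at a time, as in CLIME (Cai et al., 2011). Zhao and Liu (2013) observed that columns of different sparsity should not share a regularization level. Building on Gautier and Tsybakov (2011), their EPIC estimator solves

$$\min_{v,\tau}\ \|v\|_1+c\tau\quad\text{s.t.}\quad\|\widehat Sv-e_j\|_\infty\le\lambda\tau,\quad\|v\|_1\le\tau \tag{1.2}$$

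with a rank-based correlation pilot. They report gains in simulations that include scale-free graphs. Their spectral error bound, however, is of order $M^2s\lambda$, where $M$ bounds the column $\ell_1$ norms. This is also the bound for CLIME. It leaves open how much can be gained when most columns are far sparser than the hubs.

Later work improved the dependence on $M$. For Gaussian data, Cai et al. (2016) obtain the rate $Ms\lambda$, and Sun and Zhang (2013) obtain $s\lambda$ when the eigenvalues are bounded. Avella-Medina et al. (2018) carry the former rate over to distributions with four moments by means of (1.1). Penalized likelihood gives a rate of order $\lambda$ times the square root of the number of nonzero entries (Rothman et al., 2008; see also Ravikumar et al., 2011).

These results have three limitations for graphs with hubs.

1. On a connected graph they all require $n\gtrsim\min(s^2,d)\log d$. A preferential attachment graph has $s=d^{1/2+o(1)}$ (Flaxman et al., 2005), so they require $n\ge d^{1-o(1)}$.
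2. A single hub can make $M$ of order $\sqrt s$, even when $\Omega$ is well conditioned. This further weakens the pilot-based bounds.
3. The lower bound of Cai et al. (2016) uses graphs in which a constant fraction of the vertices have degree of order $s$. It does not apply when hubs are rare.

Estimators designed for hubs have been proposed by Liu and Ihler (2011), Tan et al. (2014) and, for Ising models, Tandon and Ravikumar (2014). We know of no published spectral norm guarantee from (1.1) that overcomes the first limitation.

We consider matrices with bounded eigenvalues and bounded arboricity, and construct an estimator for which (1.1) implies

$$\|\widehat\Omega-\Omega\|_2\le\lambda\sqrt s\;e^{C\sqrt{\log d}}. \tag{1.3}$$

The implication is deterministic and needs no irrepresentability or signal strength condition. On preferential attachment graphs, $n=d^{1/2+o(1)}$ observations with four moments suffice.

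The method replaces the solution of (1.2) by a vector of small $\ell_1$ norm, and corrects the resulting bias using the current estimate of the whole matrix. Each round multiplies the typical column error by a constant, but divides the number of atypical columns by $e^{\Theta(\sqrt{\log d})}$. After $O(\sqrt{\log d})$ rounds no atypical column remains.

We also show that this growth of the error across rounds is inherent in the problem. In a hierarchy of hubs, a perturbation can grow geometrically from the leaves to the root while barely changing any covariance. Under the conditions of Theorem 4.4, this gives a minimax lower bound of the form (1.3) with a smaller constant in the exponent. In that range the cost of the dimension exceeds every power of $\log d$.

## 2 Background

We write $A_{*j}$ and $A_{i*}$ for the columns and rows of a matrix, $e_j$ for the coordinate vectors, $|A|$ for the entrywise absolute value, and $\circ$ for the entrywise product. Besides the spectral norm $\|A\|_2$, the Frobenius norm $\|A\|_F$ and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, we use

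$$\|A\|_{\rm col}=\max_j\|A_{*j}\|_2,\qquad\|A\|_{\rm row}=\sum_i\|A_{i*}\|_2.$$

Setting entries of $A$ to zero gives a matrix of spectral norm at most $\||A|\|_2$. Throughout, $d\ge3$, and $a,s$ are positive integers.

**Definition 2.1.** *A graph is $a$-orientable if its edges can be directed so that every vertex has out-degree at most $a$. The class $\mathcal U(a,s,K)$ consists of the symmetric $d\times d$ matrices with eigenvalues in $[1/K,K]$ whose graph is $a$-orientable and has maximum degree at most $s$.*

A graph of arboricity $a$, that is, a union of $a$ forests, is $a$-orientable. Conversely, an $a$-orientable graph has arboricity at most $2a$. Planar graphs are 3-orientable. A graph grown by attaching each new vertex to at most $a$ old ones is $a$-orientable.

The next lemma is a weighted form of a known bound on the spectral radius of such graphs (see Hayes, 2006).

**Lemma 2.2.** *Let $A$ be symmetric with an $a$-orientable graph. For all $z\in\mathbb R^d$ and $t>0$,*

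$$|z|^T|A||z|\le t\sum_j\|A_{*j}\|_2^2z_j^2+\frac{a+1}{t}\|z\|_2^2. \tag{2.1}$$

*In particular, $\||A|\|_2\le2\sqrt{a+1}\,\|A\|_{\rm col}$.*

*Proof.* Let $N_j$ consist of $j$ and its in-neighbors. Every vertex lies in at most $a+1$ of these sets. The left side of (2.1) is at most $2\sum_j|z_j|\,\|A_{*j}\|_2\|z_{N_j}\|_2$. Apply $2xy\le tx^2+y^2/t$, and then optimize over $t$. ∎

For positive definite $H$ we write

$$\mathrm{Las}(H,y,\mu)=\operatorname*{argmin}_x\ \tfrac12x^THx-y^Tx+\mu\|x\|_1.$$

## 3 Method

The inputs are $\widehat S$, $\lambda>0$, $a$, $s$ and $K\ge2$. The method has three components: (1) a short approximate inverse of the pilot, computed once; (2) a calibrated correction of the current estimate; (3) a rounding step that restores sparsity and positive definiteness. We set

$$K_1=5(a+1)K^3,\qquad\kappa=\big\lceil2K^2\log(1+2\sqrt{a+1})\big\rceil,$$

$$\eta=e^{-C_0\sqrt{\log d}},\qquad\beta=\eta^{\kappa+3},\qquad\mu=\beta^2,\qquad\delta_*=\frac{\lambda\sqrt s}{\eta^2\mu^2}.$$

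The constants $C_0\ge1$ here and $C_1\ge1$ below depend only on $(a,K)$ and are fixed in the proofs.

### 3.1 Short Approximate Inverse

Find a symmetric $\bar S$ with eigenvalues in $[1/K,K]$ and $\|\bar S-\widehat S\|_{\max}\le\lambda$. Then compute

$$v_j=\mathrm{Las}(\bar S,e_j,\mu),\qquad j=1,\dots,d. \tag{3.1}$$

This is the program of Liu and Luo (2015), with a penalty that does not depend on $n$ or $s$. We will see that $\|v_j\|_1\le K/\mu=d^{o(1)}$. At a hub, $v_j$ can be far from $\Omega_{*j}$. It serves as a test vector, much as in the debiasing method of Javanmard and Montanari (2014).

### 3.2 Calibrated Correction

Given a current estimate $\widetilde\Omega$ with inverse $\widetilde\Sigma$, define a matrix $W$ by

$$W_{*j}=\widetilde\Omega_{*j}+\mathrm{Las}\big(\widetilde\Sigma,\ (\widetilde\Sigma-\widehat S)v_j,\ \lambda\|v_j\|_1\big). \tag{3.2}$$

The penalty is calibrated by an $\ell_1$ norm, as in (1.2). The motivation is the identity $(\widetilde\Sigma-\Sigma)v_j=\widetilde\Sigma(\Omega-\widetilde\Omega)\Sigma v_j$, in which $\Sigma v_j$ is entrywise close to $e_j$.

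### 3.3 Rounding

For $k>0$, let $\mathcal E(k)$ be the set of $d\times d$ matrices $A$ with $\|A\|_{\rm col}\le1$ that can be written as

$$A=A_1+A_2+A_3,\qquad\|A_1\|_{\rm col}\le\eta,\quad\|A_2\|_{\rm row}\le k/\beta,\quad\|A_3\|_F^2\le k. \tag{3.3}$$

The three terms describe typical errors, a few bad rows, and a few bad columns. The set $\mathcal E(k)$ is convex and symmetric about zero. It is also *solid*: if $A\in\mathcal E(k)$ and $|A'|\le|A|$ entrywise, then $A'\in\mathcal E(k)$.

The rounding step takes $W$ and a positive multiple $\mathcal F$ of some $\mathcal E(k)$. It first finds a fractional orientation, namely a nonnegative matrix $P$ with zero diagonal such that

$$P_{ij}+P_{ji}\le1,\quad\sum_jP_{ij}\le a,\quad\sum_j(P_{ij}+P_{ji})\le s,\quad W\circ(\mathbf 1\mathbf 1^T-I-P-P^T)\in\mathcal F. \tag{3.4}$$

Let $\widehat G$ be the graph of pairs with $P_{ij}+P_{ji}\ge1/2$. The step then returns a symmetric matrix $\Omega^+$, with graph contained in $\widehat G$, such that

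$$K_1^{-1}I\preceq\Omega^+\preceq K_1I,\qquad\Omega^+-W\in K_1\mathcal F. \tag{3.5}$$

### 3.4 Precision Matrix Estimation

Put $C_2=2K_1C_1$ and $m=\lceil\sqrt{\log d}/C_0\rceil+\kappa+4$. Start from $\widetilde\Omega=I$ and $\delta=2K$. While $\delta\ge\delta_*$, perform the following epoch.

1. For $t=0,\dots,m-1$: compute $W$ by (3.2), round it with $\mathcal F=C_1C_2^t\,\delta\,\mathcal E(\eta^{t+1}d)$, and replace $\widetilde\Omega$ by $\Omega^+$.
2. Replace $\delta$ by $\delta/2$.

The estimator $\widehat\Omega$ is the final $\widetilde\Omega$. If any program is infeasible, we return $I$.

**Remark 3.1.** *The method solves $O(d\sqrt{\log d}\,\log(2+1/\lambda))$ convex programs. Each can be written as a semidefinite program of size polynomial in $d$, and we treat its solution as exact. The constants are large, and we make no claim about numerical performance.*

## 4 Statistical Properties

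We use the following conditions.

(A.1) $\Omega\in\mathcal U(a,s,K)$.

(A.2) $\|\widehat S-\Sigma\|_{\max}\le\lambda$.

(A.3) $\max_j(\mathbb E|X_j-\mathbb EX_j|^p)^{1/p}\le\sqrt{pK}$, for a fixed $p\in[4,\infty)$.

Condition (A.3) concerns single coordinates only. Its constant is chosen so that every Gaussian law satisfying (A.1) also satisfies (A.3).

The analysis rests on the following description of one round.

**Lemma 4.1.** *Assume (A.1), (A.2) and $\delta_*\le2K$. There is a constant $C_1\ge1$, depending on $(a,K)$ but not on $C_0$, such that the following hold for every $k>0$.*

*(i) If $\widetilde\Omega\in\mathcal U(4a,2s,K_1)$ and $\Omega-\widetilde\Omega\in\delta\,\mathcal E(k)$ with $\delta\ge\delta_*$, then $W-\Omega\in C_1\delta\,\mathcal E(\eta k)$.*

*(ii) If $\mathcal F$ is a positive multiple of $\mathcal E(k)$ and $W-\Omega\in\mathcal F$, then (3.4) and (3.5) are feasible. Any output satisfies $\Omega^+\in\mathcal U(4a,2s,K_1)$ and $\Omega-\Omega^+\in2K_1\mathcal F$.*

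Iterating the lemma gives the upper bound.

**Theorem 4.2.** *Under (A.1) and (A.2), $\widehat\Omega\in\mathcal U(4a,2s,K_1)$ and*

$$\|\widehat\Omega-\Omega\|_2\le\lambda\sqrt s\;e^{C\sqrt{\log d}},$$

*where $C$ depends only on $(a,K)$.*

**Corollary 4.3.** *Let $n\ge50\log d$.*

*(i) Under (A.1) and (A.3), the method with a median-of-means pilot satisfies*

$$\|\widehat\Omega-\Omega\|_2\le\sqrt{s/n}\;e^{C\sqrt{\log d}}$$

*with probability at least $1-1/d$, where $C=C(a,K,p)$.*

*(ii) Suppose that, after strictly increasing transformations of its coordinates, $X$ has a continuous elliptical law whose scatter matrix $Z$ has unit diagonal and $Z^{-1}\in\mathcal U(a,s,K)$. With the transformed Kendall's tau pilot, the same bound holds for estimating $Z^{-1}$, with $C=C(a,K)$ and no moment assumption.*

Let $\mathcal R_n$ be the infimum of all $r$ for which some estimator satisfies $\mathbb P(\|\widehat\Omega-\Omega\|_2>r)\le1/4$ under every law obeying (A.1) and (A.3).

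**Theorem 4.4.** *Fix $p\in[4,\infty)$, $a\ge4$, $K\ge1500$ and $\gamma\in(0,1)$, and put $h=\min\{\log s,\sqrt{\log d}\}$. There are positive constants $c,C,s_0$, depending only on $(p,a,K,\gamma)$, such that whenever $s_0\le s\le d^{1-\gamma}$ and $n\ge se^h\log d$,*

$$e^{ch}\sqrt{\frac{s\log d}{n}}\ \le\ \mathcal R_n\ \le\ e^{Ch}\sqrt{\frac{s\log d}{n}}.$$

*In particular, if also $s\ge e^{\sqrt{\log d}}$, then $\mathcal R_n=\sqrt{s/n}\,e^{\Theta(\sqrt{\log d})}$.*

We do not determine the constant in the exponent. The laws used in the lower bound are not elliptical, so the theorem makes no assertion about that subfamily.

**Remark 4.5.** *The degree need not be known. Let $r(s)$ be the bound in Theorem 4.2, and compute the estimate $\widehat\Omega_{s'}$ for each $s'\le d$. Following Lepski's method, choose the least $\hat s$ such that $\|\widehat\Omega_{\hat s}-\widehat\Omega_{s'}\|_2\le2r(s')$ for all $s'\ge\hat s$. Then $\hat s\le s$, and the error is at most $3r(s)$.*

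**Remark 4.6.** *Theorem 4.2 needs a restriction on the graph beyond its degree. The $s\times s$ covariance matrices $I$ and $I+\lambda\mathbf 1\mathbf 1^T$ admit the same pilot, yet their inverses are at distance $s\lambda/(1+s\lambda)$.*

## 5 A Hierarchical Example

The lower bound comes from a diagonal perturbation of a precision matrix whose effect on the covariance is negligible, except through directions spread over many coordinates.

**Proposition 5.1.** *For every integer $b\ge2$ there are symmetric matrices $B,A,H$ of order $d_0\le2b^{\lceil\log b\rceil}$ with the following properties.*

*(i) The eigenvalues of $B$ lie in $[1/729,22]$. Its graph is 3-orientable and has maximum degree at most $3+3b^3$.*

*(ii) $A$ is diagonal with $\|A\|_2=1$. Also $0\prec H\preceq I$, and every diagonal entry of $H$ is at most $2/b$.*

*(iii) For $0<\epsilon\le\min\{b^{-1/2},1/1500\}$, the matrices $E_\pm=(B\pm\epsilon A)^{-1}-B^{-1}$ satisfy*

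$$-C_3\epsilon\sqrt b\,H\preceq E_\pm\preceq C_3\epsilon\sqrt b\,H,$$

*where $C_3\ge1$ is an absolute constant.*

*Proof.* Index the coordinates by the complete $b$-ary tree with levels $0,\dots,\ell$, where $\ell=\lceil\log b\rceil$. Put $F_{xy}=b^{-1/2}$ if $y$ is the parent of $x$, and $F_{xy}=0$ otherwise. Then $\Pi=FF^T$ is an orthogonal projection with diagonal entries at most $1/b$. The complementary projection $\bar\Pi=I-\Pi$ satisfies $\bar\Pi F=0$. Define

$$\Phi=(I-\tfrac23F)^3,\qquad B=\Phi^T\Phi,\qquad H=\Pi+b^{-1}\bar\Pi.$$

The eigenvalues of $B$ lie in $[3^{-6},(5/3)^6]$, and $H$ has the stated properties.

Call a matrix a *level matrix* if it is diagonal and constant on each level. If $\Lambda$ is a level matrix with values $\Lambda_t$, then $(F^i)^T\Lambda F^i$ is the level matrix with values $\Lambda_{t+i}$, read as zero when $t+i>\ell$. It follows that for $j>i$,

$$(F^i)^T\Lambda F^j=F^{j-i}\Lambda' \tag{5.1}$$

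for some level matrix $\Lambda'$. Taking $\Lambda=I$ shows that $B$ joins a vertex only to ancestors and descendants within three levels. Directing the edges toward the root proves (i).

We have $\Phi^{-1}=\Psi=\sum_i\psi_iF^i$, where $\psi_i=\binom{i+2}{2}(2/3)^i$. The identity

$$\sum_{i\ge0}\binom{i+2}{2}^2x^i=\frac{1+4x+x^2}{(1-x)^5}$$

shows that $\sum_{i\ge0}\psi_i^2z^i=0$ at $z=\frac94(\sqrt3-2)$. Note that $|z|<0.603<e^{-1/2}$. Let $A$ be the level matrix with values $z^t$. This completes (ii).

Since $B^{-1}=\Psi\Psi^T$ and $\bar\Pi\Psi=\bar\Pi$, equation (5.1) and its transpose give

$$\bar\Pi B^{-1}AB^{-1}\bar\Pi=\bar\Pi\Psi^TA\Psi\bar\Pi=\bar\Pi\Big[\sum_i\psi_i^2(F^i)^TAF^i\Big]\bar\Pi.$$

The bracket is a level matrix whose value on level $t$ is

$$\sum_{i\le\ell-t}\psi_i^2z^{t+i}=-\sum_{i>\ell-t}\psi_i^2z^{t+i}.$$

Its absolute value is at most $|z|^\ell\sum_i\psi_i^2\le Cb^{-1/2}$.

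Now $B\pm\epsilon A\succeq I/1500$, so the resolvent expansion gives $\|E_\pm\pm\epsilon B^{-1}AB^{-1}\|_2\le C\epsilon^2$. Hence $\|E_\pm\|_2\le C\epsilon$ and $\|\bar\Pi E_\pm\bar\Pi\|_2\le C\epsilon b^{-1/2}$. As $H^{-1/2}=\Pi+\sqrt b\,\bar\Pi$, we obtain $\|H^{-1/2}E_\pm H^{-1/2}\|_2\le C_3\epsilon\sqrt b$, which is (iii). ∎

## Appendix A Proof of Lemma 4.1

In this appendix $C$ denotes constants that depend only on $(a,K)$, and in particular not on $\eta$. Put $L=\eta^{-\kappa}$, so that $\beta=\eta^3/L$.

### A.1 Three auxiliary lemmas

The first is a standard lasso inequality.

**Lemma A.1.** *Let $H\succeq I/K_1$ and $y=Hx^*+f+w$, where $\|w\|_\infty\le\mu'$. Then*

$$\|\mathrm{Las}(H,y,\mu')-x^*\|_2\le K_1\|f\|_2+\sqrt{2K_1\mu'\|x^*\|_1}.$$

*Proof.* Let $\hat x$ be the solution and $\Delta=\hat x-x^*$. Optimality gives $H\Delta=f+w-\mu'g$, where $g$ is a subgradient of $\|\cdot\|_1$ at $\hat x$. Since $\langle w-\mu'g,\hat x\rangle\le0$,

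$$\|\Delta\|_2^2/K_1\le\|f\|_2\|\Delta\|_2+2\mu'\|x^*\|_1.$$

Solve this quadratic inequality. ∎

The second lemma describes the bias of the vectors $v_j$. Its proof is a nonlinear version of the polynomial approximation argument of Demko et al. (1984).

**Lemma A.2.** *Under the assumptions of Lemma 4.1, $\|v_j\|_2\le K$ and $\|v_j\|_1\le K/\mu$. Moreover, $\Sigma v_j=e_j+R_{*j}+Y_{*j}$ for matrices $R,Y$ with*

$$\|R\|_{\max}\le\mu,\qquad\||R|\|_2\le L,\qquad\|R\|_{\rm col}\le C,\qquad\|Y\|_{\rm col}\le C\eta.$$

*Proof.* The matrix $\bar S$ exists because $\Sigma$ is a feasible choice, and $\|\bar S-\Sigma\|_{\max}\le2\lambda$. Fix $j$ and write $v=v_j$. Optimality gives $v^T\bar Sv+\mu\|v\|_1=e_j^Tv\le\|v\|_2$, which implies both norm bounds. They hold equally for $v^*=\mathrm{Las}(\Sigma,e_j,\mu)$.

Put $\Delta=v-v^*$. Monotonicity of the subdifferential gives $\langle\bar Sv-\Sigma v^*,\Delta\rangle\le0$, and so

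$$\Delta^T\Sigma\Delta\le2\lambda\|v\|_1\|\Delta\|_1\le4K^2\lambda/\mu^2\le8K^3\eta^2.$$

The last step uses $\delta_*\le2K$. Thus $\|\Sigma\Delta\|_2\le C\eta$.

Let $r^*=\Sigma v^*-e_j$. Then $\|r^*\|_2\le K^2+1$ and $v^*=\Omega(e_j+r^*)$. By optimality, $\|r^*\|_\infty\le\mu$, and $r_i^*=-\mu\,\mathrm{sign}(v_i^*)$ whenever $v_i^*\ne0$. Hence $r^*$ is a fixed point of

$$r\mapsto\mathrm{clip}\big(r-K^{-1}\Omega(e_j+r)\big),$$

where clip is the projection onto $[-\mu,\mu]^d$. This map is a Euclidean contraction with factor $1-K^{-2}$.

Let $r^{(t)}$ be its iterates from $r^{(0)}=0$, and set $R_{*j}=r^{(t_0)}$ with $t_0=\lceil K^2\log(1/\eta)\rceil$. Then $\|R_{*j}-r^*\|_2\le(K^2+1)\eta$. This proves every claim except the bound on $\||R|\|_2$.

Clipping does not increase absolute values, so entrywise

$$|r^{(t+1)}|+e_j\le(I+|\Omega|/K)\,(|r^{(t)}|+e_j).$$

Therefore $|R|\le(I+|\Omega|/K)^{t_0}$. By Lemma 2.2, $\||R|\|_2\le(1+2\sqrt{a+1})^{t_0}\le L$. ∎

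The third lemma uses symmetry to confine the effect of the bad rows in (3.3) to a small set of columns.

**Lemma A.3.** *Let $D\in\mathcal E(k)$ be symmetric. There are sets $J\subseteq U$ with $|J|\le4k/\eta^2$ and $|U|\le9k/\beta^2$, and a partition of the entries $D=D^{(1)}+D^{(2)}+D^{(3)}$, such that:*

- *$D^{(1)}$ is supported on the rows in $J$;*
- *$D^{(2)}$ is supported on the columns in $U$;*
- *$D^{(3)}$ is symmetric and $\|D^{(3)}\|_{\rm col}\le3\eta$.*

*Proof.* Write $D=A_1+A_2+A_3$ as in (3.3). Let $V_1$ index the rows of $A_2$ of norm greater than $\beta$, so that $|V_1|\le k/\beta^2$. The remaining rows of $A_2$ have total squared norm at most $k$. Adding them to $A_3$ gives a matrix of squared Frobenius norm at most $4k$. Let $J$ index its columns of norm greater than $\eta$. Then $|J|\le4k/\eta^2$, and

$$\|D_{V_1^c,\,j}\|_2\le2\eta\qquad\text{for all }j\notin J. \tag{a}$$

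By symmetry, every row $i\in V_1\setminus J$ has norm at most $2\eta$ on the columns in $V_1^c$. Hence the set

$$V_2=\{j\notin V_1:\|D_{V_1\setminus J,\,j}\|_2>\eta\}$$

has at most $4|V_1|$ elements. Put $V=V_1\cup V_2$ and $U=V\cup J$. Since $\beta\le\eta$, we have $|U|\le9k/\beta^2$.

Let $D^{(1)}$ consist of the rows in $J$. Let $D^{(3)}$ consist of the entries $(i,j)$ with $i,j\notin J$ that lie outside $V\times V$. The remaining entries form $D^{(2)}$, and their column indices lie in $U$.

A column of $D^{(3)}$ with index in $V$ has norm at most $2\eta$, by (a). Any other column has norm at most $3\eta$, by (a) and the definition of $V_2$. ∎

### A.2 Proof of part (i)

Let $D=\Omega-\widetilde\Omega$. Its graph is $5a$-orientable, and each column has at most $3s+1\le4s$ nonzero entries. Therefore

$$\||D|\|_2\le C\delta,\qquad\|D_{*j}\|_1\le2\sqrt s\,\delta.$$

Apply Lemma A.3 to $D/\delta$ and partition $D$ accordingly. Lemma 2.2 gives $\|D^{(3)}\|_2\le C\eta\delta$.

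Let $\hat x_j$ be the lasso solution in (3.2), so that $(W-\Omega)_{*j}=\hat x_j-D_{*j}$. By (A.2), its input satisfies

$$(\widetilde\Sigma-\widehat S)v_j=\widetilde\Sigma D\Sigma v_j+w_j,\qquad\|w_j\|_\infty\le\lambda\|v_j\|_1. \tag{b}$$

Lemma A.1 with $x^*=0$ yields $\|\hat x_j\|_2\le C\delta$. Thus

$$\|W-\Omega\|_{\rm col}\le C\delta. \tag{c}$$

*Bad rows.* The matrix $\Xi=D^{(1)}R$ is supported on the rows in $J$, and $\||\Xi|\|_2\le CL\delta$. Hence

$$\|\Xi\|_{\rm row}\le CL\delta|J|\le C\delta Lk/\eta^2=C\delta\,\eta k/\beta. \tag{d}$$

*Bad columns.* Every matrix $A$ satisfies

$$\sum_j\|A_{U,j}\|_1^2=\||A|^T\mathbf 1_U\|_2^2\le\||A|\|_2^2\,|U|.$$

Let $Q$ be the set of $j$ for which $\|R_{U,j}\|_1>\eta^2/\mu$ or $\|\Xi_{*j}\|_1>\delta/\mu$. Applying the last display to $R$ and to $\Xi$ gives

$$|Q|\le\frac{CL^2\mu^2|U|}{\eta^4}\le\frac{CL^2\beta^2k}{\eta^4}=C\eta^2k. \tag{e}$$

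*The other columns.* Let $j\notin Q$. Then $\|R_{U,j}\|_2^2\le\mu\|R_{U,j}\|_1\le\eta^2$. By Lemma A.2,

$$D\Sigma v_j=x^*+D^{(2)}R_{*j}+D^{(3)}R_{*j}+DY_{*j},\qquad x^*=D_{*j}+\Xi_{*j}.$$

Each of the three terms after $x^*$ has Euclidean norm at most $C\eta\delta$. Also $\|x^*\|_1\le3\sqrt s\,\delta/\mu$, so

$$\lambda\|v_j\|_1\|x^*\|_1\le3K\lambda\sqrt s\,\delta/\mu^2=3K\eta^2\delta_*\delta\le3K\eta^2\delta^2.$$

Lemma A.1 and (b) now give

$$\|(W-\Omega)_{*j}-\Xi_{*j}\|_2\le C\eta\delta. \tag{f}$$

Split $W-\Omega$ into three parts: the columns of $W-\Omega-\Xi$ outside $Q$, the columns of $\Xi$ outside $Q$, and the columns of $W-\Omega$ in $Q$. The first is bounded by (f) and the second by (d). By (c) and (e), the third has squared Frobenius norm at most $C\delta^2\eta k$. Together with (c), this proves $W-\Omega\in C_1\delta\,\mathcal E(\eta k)$. ∎

### A.3 Proof of part (ii)

Take an orientation of the graph of $\Omega$ with out-degrees at most $a$. Its indicator matrix is feasible in (3.4), because $W$ and $W-\Omega$ agree on off-diagonal non-edges and $\mathcal F$ is solid.

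Now let $P$ be any feasible point. Each edge of $\widehat G$ can be directed from $i$ to $j$ with $P_{ij}\ge1/4$. So $\widehat G$ is $4a$-orientable, and its degrees are at most $2s$.

Let $O$ be the indicator matrix of the off-diagonal non-edges of $\widehat G$. Since $O\le2(\mathbf 1\mathbf 1^T-I-P-P^T)$ entrywise, $W\circ O\in2\mathcal F$. Consequently

$$N=\Omega\circ O\in3\mathcal F.$$

We claim that $\Theta=\mathrm{diag}(\|N_{*j}\|_2^2)$ lies in $3K\mathcal F$. Consider the linear map $\mathcal T(A)=\mathrm{diag}(\langle N_{*j},A_{*j}\rangle)$. All rows and columns of $N$ have norm at most $K$. By the Cauchy–Schwarz inequality, $\mathcal T$ increases $\|\cdot\|_{\rm col}$ and $\|\cdot\|_F$ by a factor of at most $K$. Moreover,

$$\|\mathcal T(A)\|_{\rm row}\le\sum_{i,j}|N_{ij}A_{ij}|\le K\|A\|_{\rm row}.$$

Thus $\mathcal T(\mathcal F)\subseteq K\mathcal F$, and the claim follows from $\Theta=\mathcal T(N)$.

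Define $\Omega^\dagger=\Omega-N+2K(a+1)\Theta$. Its graph is contained in $\widehat G$. Applying (2.1) to $N$ with $t=2K(a+1)$ gives $\Omega^\dagger\succeq I/(2K)$. Also

$$\|\Omega^\dagger\|_2\le K+2K\sqrt{a+1}+2(a+1)K^3\le K_1,$$

$$\Omega^\dagger-W\in\big(4+6(a+1)K^2\big)\mathcal F\subseteq K_1\mathcal F.$$

So $\Omega^\dagger$ is feasible in (3.5). Every feasible $\Omega^+$ lies in $\mathcal U(4a,2s,K_1)$ and satisfies $\Omega-\Omega^+\in(1+K_1)\mathcal F\subseteq2K_1\mathcal F$. ∎

## Appendix B Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Since $C_2$ does not depend on $C_0$, we can choose $C_0$ so large that, for all $d\ge3$,

$$\log6+\big(\sqrt{\log d}/C_0+\kappa+5\big)\log C_2\le C_0\sqrt{\log d}.$$

This ensures $3\eta C_2^m\le1/2$.

We show by induction that, before and after every epoch, $\widetilde\Omega\in\mathcal U(4a,2s,K_1)$ and $\|\Omega-\widetilde\Omega\|_{\rm col}\le\delta$. This holds initially.

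If an epoch is run, then $\delta_*\le\delta\le2K$, and $\Omega-\widetilde\Omega\in\delta\,\mathcal E(d)$ at its start. By Lemma 4.1, after $t$ rounds $\widetilde\Omega$ remains in the class and

$$\Omega-\widetilde\Omega\in C_2^t\,\delta\,\mathcal E(\eta^td).$$

The choice of $m$ gives $\eta^md\le\eta\beta$. By (3.3), every member of $\mathcal E(\eta\beta)$ has column norms at most $3\eta$. So the epoch ends with $\|\Omega-\widetilde\Omega\|_{\rm col}\le3\eta C_2^m\delta\le\delta/2$, which completes the induction.

At termination $\delta<\delta_*$. Lemma 2.2 gives

$$\|\widehat\Omega-\Omega\|_2\le2\sqrt{5a+1}\,\delta_*=2\sqrt{5a+1}\;\lambda\sqrt s\,\eta^{-(4\kappa+14)}.\qquad∎$$

*Proof of Corollary 4.3.* (i) The vectors $y_i=(x_{2i-1}-x_{2i})/\sqrt2$ are independent and centered, with covariance $\Sigma$. By (A.3), $\mathrm{Var}(y_{ij}y_{ik})\le(2pK)^2$. Form $g=\lceil24\log d\rceil$ disjoint blocks of $\lfloor n/(2g)\rfloor\ge n/(100\log d)$ such vectors. Let $\widehat S_{jk}$ be a median of the block averages of $y_{ij}y_{ik}$.

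Put $\lambda=40pK\sqrt{\log d/n}$. By Chebyshev's inequality, a block average errs by more than $\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-g/8}\le d^{-3}$. A union bound gives (A.2) with probability at least $1-1/d$. Apply Theorem 4.2 and absorb $40pK\sqrt{\log d}$ into the exponential.

(ii) For these laws $Z_{jk}=\sin(\frac\pi2\tau_{jk})$, where $\tau_{jk}$ is Kendall's tau (Liu et al., 2012). Hoeffding's inequality for U-statistics gives $\mathbb P(|\hat\tau_{jk}-\tau_{jk}|>t)\le2e^{-\lfloor n/2\rfloor t^2/2}$. So the pilot $[\sin(\frac\pi2\hat\tau_{jk})]$ has entrywise error at most $3\pi\sqrt{\log d/n}$ with probability at least $1-1/d$. Apply Theorem 4.2 with $Z$ in place of $\Sigma$. ∎

## Appendix C Proof of Theorem 4.4

Since $h\ge\sqrt{\log s}$, taking $s_0$ large makes $h$, $s$ and $d$ all large.

**Upper bound.** If $h=\sqrt{\log d}$, use Corollary 4.3(i). If $h=\log s$, take the same pilot and any $\Omega'\in\mathcal U(a,s,K)$ whose inverse $\Sigma'$ is entrywise within $\lambda$ of it. On the event (A.2) such a matrix exists. The difference $\Omega-\Omega'=\Omega(\Sigma'-\Sigma)\Omega'$ has entries of size at most $2\lambda K^2(s+1)$, and at most $2s+1$ nonzero entries per column. Its spectral norm is therefore at most $12K^2s^2\lambda$, which suffices.

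**Lower bound.** We join copies of the example in Section 5 by a hidden star. As in lower bounds for heavy-tailed mean estimation (Devroye et al., 2016), all the information is placed on a rare event.

*Step 1: parameters.* Put $b=\lfloor e^{c_1h}\rfloor$ with $c_1=\min\{1/4,\sqrt\gamma/2\}$, and take $B,A,H$ from Proposition 5.1. For large $s_0$,

$$b\ge p,\qquad3+3b^3\le s/2,\qquad d_0\le d^{\gamma/2}.$$

For a small constant $c_2>0$, define

$$\nu=(p/b)^{p/(p-2)},\qquad\rho^2=\frac{c_2\,s\log d}{n\nu},\qquad\epsilon=\frac{\rho}{44C_3\sqrt b}.$$

Since $1\ge\nu\ge b^{-2}\ge e^{-h}$, the assumption on $n$ gives $\rho^2\le c_2$. For small $c_2$ we thus have $\rho\le1/2$, and Proposition 5.1(iii) applies. It gives

$$-H\preceq44E_\pm/\rho\preceq H. \tag{g}$$

Put $q=\lfloor s/2\rfloor$ and $N=\lfloor d/d_0\rfloor-1$, so that $N/q\ge d^{\gamma/2}\ge4$. The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) provides a set $\mathcal V$ of $q$-sparse unit vectors in $\mathbb R^N$, at mutual distances at least $1/\sqrt2$, with

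$$\log|\mathcal V|\ge\frac q5\log\frac Nq\ge\frac{\gamma s\log d}{30}.$$

*Step 2: precision matrices.* Embed $\mathbb R^N$ in $\mathbb R^{N+1}$, with extra coordinate vector $e_0$. For $u\in\mathcal V$, set

$$\Omega_u=I\otimes B+\epsilon\,(e_0u^T+ue_0^T)\otimes A.$$

Any remaining coordinates are independent standard normal variables and play no role.

The second term joins each vertex of copy $0$ to the corresponding vertex in $q$ other copies. Directing these edges toward copy $0$ shows that the graph is 4-orientable. Its maximum degree is at most $s$.

The vectors $f_\pm=(e_0\pm u)/\sqrt2$ are orthonormal, and $e_0u^T+ue_0^T=f_+f_+^T-f_-f_-^T$. So the eigenvalues of $\Omega_u$ are those of $B$ and $B\pm\epsilon A$. Hence $\Omega_u\in\mathcal U(4,s,1500)$, and

$$\Omega_u^{-1}=I\otimes B^{-1}+f_+f_+^T\otimes E_++f_-f_-^T\otimes E_-. \tag{h}$$

For $u\ne u'$ we have $\|\Omega_u-\Omega_{u'}\|_2=\epsilon\|u-u'\|_2\ge\epsilon/\sqrt2$.

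*Step 3: distributions.* Draw independently a Bernoulli($\nu$) variable $\chi$, two uniform signs $\iota,\sigma$, and a centered Gaussian vector $G$ with covariance $I\otimes(B^{-1}-H/22)$. Given these, draw independent centered Gaussian vectors $\zeta\in\mathbb R^{N+1}$ and $\xi\in\mathbb R^{d_0}$ with covariances

$$I+\sigma\rho f_\iota f_\iota^T\qquad\text{and}\qquad H+44\sigma E_\iota/\rho.$$

All three covariance matrices are positive semidefinite, by Proposition 5.1, $\rho\le1/2$ and (g). Let $P_u$ be the law of

$$X=G+\frac{\chi}{\sqrt{22\nu}}\;\zeta\otimes\xi.$$

The second summand is centered and independent of $G$. Its covariance is

$$\frac1{88}\sum_{\iota,\sigma}\big(I+\sigma\rho f_\iota f_\iota^T\big)\otimes\big(H+44\sigma E_\iota/\rho\big)=\frac1{22}I\otimes H+\sum_\iota f_\iota f_\iota^T\otimes E_\iota.$$

By (h), $X$ has precision matrix $\Omega_u$.

A standard normal variable has $L_p$ norm at most $\sqrt p$. Given the signs, the coordinates of $\zeta$ and $\xi$ have variances at most $3/2$ and $4/b$. So each coordinate of $X$ has $L_p$ norm at most

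$$27\sqrt p+\nu^{1/p-1/2}\,p\sqrt{\frac{6}{22b}}\le28\sqrt p\le\sqrt{pK}.$$

Thus $P_u$ satisfies (A.1) and (A.3).

*Step 4: testing.* Let $P_0$ be the law obtained by making $\zeta$ standard normal. It does not depend on $u$. The vector $\zeta$ affects $X$ only when $\chi=1$, so the data processing inequality gives

$$\mathrm{KL}(P_u^{\otimes n}\,\|\,P_0^{\otimes n})\le n\nu\max_{\sigma}\tfrac12\big(\sigma\rho-\log(1+\sigma\rho)\big)\le\tfrac12n\nu\rho^2=\tfrac12c_2\,s\log d.$$

For small $c_2$ and large $s_0$, this bound plus $\log2$ is at most $\frac12\log|\mathcal V|$. By Fano's inequality, every estimator has spectral error greater than $\epsilon/3$ with probability at least $1/2$ under some $P_u$. Finally, for large $s_0$,

$$\mathcal R_n\ge\frac\epsilon3=\frac{\sqrt{c_2}}{132\,C_3\sqrt{\nu b}}\sqrt{\frac{s\log d}{n}}\ \ge\ c'\,b^{1/(p-2)}\sqrt{\frac{s\log d}{n}}\ \ge\ e^{ch}\sqrt{\frac{s\log d}{n}}.\qquad∎$$

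## References

Avella-Medina, M., Battey, H. S., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* 105.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

Cai, T., Liu, W. and Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.

Demko, S., Moss, W. and Smith, P. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Flaxman, A., Frieze, A. and Fenner, T. (2005). High degree vertices and eigenvalues in the preferential attachment graph. *Internet Math.* 2.

Gautier, E. and Tsybakov, A. (2011). High-dimensional instrumental variables regression and confidence sets. Preprint.

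Hayes, T. (2006). A simple condition implying rapid mixing of single-site dynamics on spin systems. *FOCS*.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Liu, H., Han, F. and Zhang, C.-H. (2012). Transelliptical graphical models. *NIPS*.

Liu, Q. and Ihler, A. (2011). Learning scale free networks by reweighted $\ell_1$ regularization. *AISTATS*.

Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.* 135.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.

Rothman, A., Bickel, P., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2.

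Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. *J. Mach. Learn. Res.* 14.

Tan, K. M., London, P., Mohan, K., Lee, S.-I., Fazel, M. and Witten, D. (2014). Learning graphical models with hubs. *J. Mach. Learn. Res.* 15.

Tandon, R. and Ravikumar, P. (2014). Learning graphs with a few hubs. *ICML*.

Zhao, T. and Liu, H. (2013). Sparse precision matrix estimation with calibration. *NIPS*.
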